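# Sharp Oversampling Rates for Weighted Least Squares on Polynomial Operator Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted least squares with independent samples from the Christoffel measure is stable on an $N$-dimensional space once the sample size is of order $N\log N$. We ask how much of this logarithm is needed for the spaces used in polynomial operator learning. There the input coefficients are independent Jacobi or Gaussian variables, the index set is lower, and the degree in each variable is at most $n$. The number of variables and the total degree are unrestricted. We prove that the oversampling factor is bounded independently of $N$. Its worst case has exact order $\log(n+1)$ when the Jacobi parameters are bounded, and exact order $n$ when they tend to infinity or the prior is Gaussian. For fixed $n$, every oversampling ratio above one gives a bounded condition number as $N\to\infty$, and we identify the limit of the smallest eigenvalue of the Gram matrix. The main tool is a dimension-free $L^2$–$L^4$ inequality for polynomials on lower sets, weighted by a power of the Christoffel function.

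## 1 Introduction

In operator learning each training pair usually costs one PDE solve, so the sample size governs the cost of a method. Turnage, Lowery, Jakeman, Morrow, Narayan and Shankar [1] approximate operators by polynomials in the coefficients of the input. Building on [2, 3, 4], they show that independent samples from the Christoffel measure give a stable fit when $M\gtrsim N\log N$, where $N$ is the number of scalar polynomials. Christoffel sampling also underlies recent results on Gaussian Sobolev operators [5].

The nonlinear experiments of [1] cap the degree in each variable at ten and use $20$ or $142$ variables. They take fewer samples than the theory requires, yet the Gram matrices stay well conditioned. The authors also cite conditioning as a reason to prefer Jacobi priors to Gaussian ones. This suggests a question. *If the degree in each variable is capped, what oversampling does independent Christoffel sampling need, and how does the answer depend on the prior?*

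On a general space the logarithm can be removed by selecting the points dependently or by subsampling [6, 7, 8, 9]; see the survey [10]. For independent samples, bounds without a logarithm are known under uniform moment assumptions on linear forms [11, 12, 13]. These assumptions fail here: already on the index set $\{0,1\}^d$, the kurtosis of the normalized features is a positive power of $N$. Tropp [14] bounds the smallest eigenvalue by that of an auxiliary Gaussian matrix. Results on random tensor products [15, 16] concern full product spaces whose factors grow in dimension. To our knowledge, $N\log N$ has remained the best bound for independent sampling on general lower sets, even for Legendre polynomials of degree one in each variable.

Our contributions are as follows.

- We bound the oversampling factor for every lower set in terms of the degree cap and the prior alone, and prove matching worst-case lower bounds.
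- For a fixed cap, we show that $M=(1+\varepsilon)N$ samples suffice for large $N$, and we find the limiting smallest eigenvalue.
- We show that the Gauss-quadrature sampler of [1] needs the logarithm with $n+1$ nodes per variable, but not with $n+2$.
- We prove a dimension-free weighted $L^2$–$L^4$ inequality on lower sets, from which the upper bounds follow.

The induction behind this inequality follows Bonami's proof of hypercontractivity [17] and the slicing of lower sets in [18]. Its power saving is analogous to bounds for additive energy on discrete cubes [19, 20]. The passage to random matrices adapts the barrier method [6, 11], with the potential of [21, 22]. Barriers were used to locate spectral edges in [23].

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the upper bounds and Section 5 the lower bounds. Three technical proofs are in the appendices.

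## 2 The Oversampling Problem

Let $\mathcal X$ and $\mathcal Y$ be real separable Hilbert spaces. An input $f\sim\rho$ has coefficients $c_jx_j$ in a fixed orthonormal basis of $\mathcal X$. The $x_j$ are independent, with laws
$$d\rho_j(x)\propto(1-x^2)^{\alpha_j}\,dx\quad\text{on }[-1,1],\qquad \alpha_j\ge-\tfrac12 .$$
We also allow $\alpha_j=\infty$, meaning the standard Gaussian, which is the limit of these laws after scaling to unit variance. Nothing below depends on the scale of a variable. The priors of [1] have $\alpha_j\to\infty$.

Let $p^j_m$ be the orthonormal polynomials of $\rho_j$, and set $p_{\boldsymbol\lambda}=\prod_jp^j_{\lambda_j}(x_j)$ for a finitely supported multi-index $\boldsymbol\lambda$. A finite nonempty index set $\Lambda$ is *lower* if it is closed under decreasing any entry. It has *degree at most $n$*, where $n\ge1$, if all entries of all its members are at most $n$. Put
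$$N=|\Lambda|,\qquad P_\Lambda=\operatorname{span}\{p_{\boldsymbol\lambda}:\boldsymbol\lambda\in\Lambda\},\qquad \kappa_\Lambda=\sum_{\boldsymbol\lambda\in\Lambda}p_{\boldsymbol\lambda}^2 .$$
Then $\kappa_\Lambda\ge1$, and $g^2\le\kappa_\Lambda\|g\|_2^2$ for $g\in P_\Lambda$.

As in [1], the approximation space is $V=P_\Lambda\otimes\mathcal Y_h$ with $\mathcal Y_h\subset\mathcal Y$ finite-dimensional. Our $N$ is called $N_{\rm eff}$ there. The inputs $f^1,\dots,f^M$ are drawn independently from $d\mu=N^{-1}\kappa_\Lambda\,d\rho$. Given a target $K$ and deterministic noise $\eta$ in $L^2_\rho(\mathcal X;\mathcal Y)$, the estimator is
$$\tilde K\in\operatorname*{arg\,min}_{A\in V}\ \frac1M\sum_{i=1}^M\frac{N}{\kappa_\Lambda(f^i)}\,\|K(f^i)+\eta(f^i)-A(f^i)\|_{\mathcal Y}^2 .$$
Its Gram matrix is a direct sum of copies of
$$G=\frac NM\sum_{i=1}^Mv_iv_i^\top,\qquad v_i=v(f^i),\qquad v=\kappa_\Lambda^{-1/2}(p_{\boldsymbol\lambda})_{\boldsymbol\lambda\in\Lambda}.\tag{2.1}$$
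Here $|v|=1$ and $\mathbb E_\mu vv^\top=I/N$.

**Definition 2.1** (Oversampling Factor). Let $\mathcal C_\rho(n)$ be the infimum of all $C$ such that $\Pr\{\operatorname{Cond}(G)\le3\}\ge\frac12$ for every lower set $\Lambda$ of degree at most $n$ and every $M\ge C|\Lambda|$.

These sets can be arbitrarily large, so the $N\log N$ bound does not show that $\mathcal C_\rho(n)$ is finite. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, and
$$\bar\alpha=\sup_j\alpha_j,\qquad h=\min\{n,\ (\bar\alpha+2)\log(n+1)\}\ge1 .$$

## 3 Discrete Least-Squares Theory

### 3.1 Stability

**Theorem 3.1** (Sample Complexity on Lower Sets). *There is an absolute constant $C$ with the following property. Let $\Lambda$ be a lower set of degree at most $n$, and let $\delta,\epsilon\in(0,1)$. If*
$$M\ge C\delta^{-2}\,h\,N\Big(1+\frac{\log(1/\epsilon)}{\log(eN)}\Big),$$
*then $\Pr\{\|G-I\|\le\delta\}\ge1-\epsilon$.*

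For Legendre and Chebyshev polynomials this replaces $\log N$ by the logarithm of the largest univariate degree. For example, take the weighted $\ell^1$ balls $\{\sum_j\gamma_j\lambda_j\le k\}$, where $0<\gamma_j\to\infty$ at most polynomially. Their degree is $O(k)$, and they contain a cube $\{0,1\}^d$ with $d$ a power of $k$. Hence $O(N\log\log N)$ samples suffice without any cap.

The dependence on $n$ is sharp.

**Theorem 3.2** (The Oversampling Factor).

1. *If $\bar\alpha<\infty$, then $\log(n+1)\lesssim\mathcal C_\rho(n)\lesssim(\bar\alpha+2)\log(n+1)$.*
2. *If $\limsup_j\alpha_j=\infty$, then $\mathcal C_\rho(n)\asymp n$.*

Thus, in the worst case over index sets, the priors of [1] need the same order of oversampling as a Gaussian prior in its Karhunen–Loève basis. Jacobi priors with bounded parameters need exponentially less.

For fixed $n$, the sample size can approach the necessary value $M=N$.

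**Theorem 3.3** (Stability at Every Oversampling Ratio). *Fix $n$. Along any sequence of lower sets of degree at most $n$ with $N\to\infty$ and $N/M\to y\in(0,1)$, the spectral distribution of $G$ converges in probability to the Marchenko–Pastur law of ratio $y$, and*
$$\lambda_{\min}(G)\to(1-\sqrt y)^2\quad\text{in probability}.$$
*Moreover, $\operatorname{Cond}(G)\lesssim h(1-\sqrt y)^{-2}$ with probability tending to one.*

### 3.2 Accuracy

Write $\epsilon_V(K)=\|K-\Pi_VK\|_{L^2_\rho}$. For $c>0$, the event $\mathcal E=\{\lambda_{\min}(G)\ge c\}$ can be checked before $K$ is evaluated. The usual argument (cf. [4]) gives
$$\mathbb E\big[\|K-\tilde K\|_{L^2_\rho}^2\,\big|\,\mathcal E\big]\le\epsilon_V(K)^2+\frac{(\epsilon_V(K)+\|\eta\|_{L^2_\rho})^2}{c\,\Pr(\mathcal E)} .$$
Indeed, $\tilde K-\Pi_VK$ is the empirical orthogonal projection of $K-\Pi_VK+\eta$ onto $V$, and the squared empirical norm is unbiased. For fixed $n$ and large $N$, Theorem 3.3 therefore gives near-best approximation from $(1+\varepsilon)N$ solves, with a constant depending only on $\varepsilon$.

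### 3.3 Discrete Measures

The sampler of [1, Appendix A.3.2] replaces each $\rho_j$ by its $Q$-point Gauss rule. The least $Q$ for which $p^j_0,\dots,p^j_n$ remain orthonormal is $n+1$.

**Theorem 3.4** (Threshold for Quadrature Sampling). *Replace every $\rho_j$ by its $Q$-point Gauss rule.*

1. *If $Q\ge n+2$, then Theorems 3.1 and 3.3 hold with $h$ replaced by a constant depending only on $n$.*
2. *If $Q=n+1$, $\Lambda=\{0,\dots,n\}^d$, and $M\le(1-\varepsilon)N\log N$ for a fixed $\varepsilon>0$, then $G$ is singular with probability tending to one as $d\to\infty$.*

## 4 Delocalization of Polynomial Spaces

### 4.1 Setup and Assumptions on $\rho$

We measure how closely a polynomial can follow $\sqrt{\kappa_\Lambda}$ on the set that carries its mass:
$$\tau(\Lambda)=\sup_{g\in P_\Lambda,\ \|g\|_2=1}\int\frac{g^4}{\kappa_\Lambda}\,d\rho=N\sup_{|u|=1}\mathbb E_\mu\langle u,v\rangle^4\in[1/N,1].$$
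Up to scaling, this is the weak variance of [14]. The following lemma, proved in Appendices A.2 and A.3, reduces our task to showing that $\tau(\Lambda)$ decays like a power of $N$.

**Lemma 4.1.** *Let $v$ be a random unit vector in $\mathbb R^N$ with $\mathbb Evv^\top=I/N$. Put $\tau=N\sup_{|u|=1}\mathbb E\langle u,v\rangle^4$, and form $G$ from independent copies as in (2.1).*

1. *If $\delta,\epsilon\in(0,1)$ and $M\ge2880\,\delta^{-2}N\log(6N/\epsilon)/\log(e/\tau)$, then $\Pr\{\|G-I\|>\delta\}\le\epsilon$.*
2. *If $N\to\infty$, $N/M\to y\in(0,1)$, and $\tau\le2N^{-a}$ for a fixed $a>0$, then the two limits in Theorem 3.3 hold.*

For a probability measure $\nu$ on $\mathbb R$ with orthonormal polynomials $p_0,\dots,p_n$, write $\kappa_r=\sum_{m\le r}p_m^2$ and $\tau_r=\tau(\{0,\dots,r\})$. The choice $g=1$ shows that
$$\int\kappa_r^{-1}d\nu\le\tau_r.\tag{4.1}$$

**Definition 4.1** (Regular Marginals). Let $\vartheta\in(0,1)$ and $H\ge e$. The measure $\nu$ is *$(n,\vartheta,H)$-regular* if

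- (R1) $\tau_r\le1-\vartheta$ for $1\le r\le n$;
- (R2) $\int\kappa_r^{-1}d\nu\le(r+1)^{-\vartheta}$ for $1\le r\le n$;
- (R3) $\|g\|_4^4\le H\|g\|_2^4$ for every polynomial $g$ of degree at most $n$.

**Proposition 4.1** (Regularity of the Priors). *All the $\rho_j$ are $(n,\vartheta,H)$-regular, with an absolute $\vartheta$ and with $\log H\lesssim h$. Their Gauss rules with $Q\ge n+2$ are regular with $\vartheta$ and $H$ depending only on $n$.*

See Appendix A.1 for the proof. The delicate point is that (R1) is uniform in both the degree and the Jacobi parameter.

### 4.2 A Univariate Inequality

**Lemma 4.2.** *For each $\vartheta$ there is $a\in(0,\frac12]$ such that the following holds with $s=1-a/\log H$. If $\nu$ is $(n,\vartheta,H)$-regular, $r\le n$, and $\omega_0\ge\dots\ge\omega_r>0$, then for all real $g_0,\dots,g_r$,*
$$\bigg(\int\frac{(\sum_mg_mp_m)^4}{(\sum_m\omega_mp_m^2)^{s}}\,d\nu\bigg)^{1/2}\le\sum_m\frac{g_m^2}{\omega_m^{s/2}} .\tag{4.2}$$

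The constant must be exactly one, because the inequality will be applied once for each variable.

*Proof.* The case $r=0$ is trivial, and by homogeneity we may take $\omega_0=1$. Put
$$W=\sum_m\omega_mp_m^2\ge1,\qquad T_zb=W^{-z/4}\sum_mb_m\omega_m^{z/4}p_m .$$
We must show that $\|T_sb\|_4\le|b|$.

*Step 1: the exponent one.* Let $|b|=1$ and $g(z,x)=\sum_mb_m\omega_m^{z/2}p_m(x)$. Let $d\chi=dy/\cosh(\pi y)$. This is a probability measure on $\mathbb R$ with $\int e^{iy\xi}d\chi=\operatorname{sech}(\xi/2)$. Hirschman's three-lines lemma for bounded analytic functions on a strip [24, §1.3] gives
$$2\log|g(\tfrac12,x)|\le\int\log|g(iy,x)|\,d\chi+\int\log|g(1+iy,x)|\,d\chi .$$
By Jensen's inequality,
$$|g(\tfrac12,x)|^4\le\int|g(iy,x)|^2d\chi\cdot\int|g(1+iy,x)|^2d\chi .$$
The first factor has $\nu$-integral one. With $e_{mk}=\operatorname{sech}(\frac14\log(\omega_m/\omega_k))$, the second equals $\sum_{m,k}b_mb_ke_{mk}\sqrt{\omega_m\omega_k}\,p_mp_k$. By Cauchy–Schwarz it is at most $W(\sum b_m^2b_k^2e_{mk}^2)^{1/2}$. Hence
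$$\|T_1b\|_4^8\le\sum_kb_k^2\sum_mb_m^2e_{mk}^2\le1.\tag{4.3}$$

*Step 2: a strict contraction.* We claim that for each $t\in(0,1]$ there is $c(t)>0$, depending only on $t$ and $\vartheta$, such that
$$\|T_1b\|_4^4\le(1-c(t))|b|^4\qquad\text{if }b_0=0\text{ or }\omega_1\ge t.\tag{4.4}$$
Let $|b|=1$ and $\zeta=\vartheta t/4$. Among the indices with $b_k\ne0$, choose $k$ maximizing the inner sum in (4.3). Let $J=\{m:|\log(\omega_m/\omega_k)|\le\zeta\}$. Split $b=b'+b''$, where $b'$ is the restriction of $b$ to $J$. Then
$$\|T_1b\|_4^8\le1-\tanh^2(\zeta/4)\,|b''|^2.\tag{4.5}$$

Put $j=\max J$. If $j\ge1$, then $W\ge e^{-\zeta}\omega_k\kappa_j$ by monotonicity of the weights. The polynomial $\sum_{m\in J}b_m\omega_m^{1/4}p_m$ has degree at most $j$, and the fourth power of its $L^2$ norm is at most $e^\zeta\omega_k$. So (R1) gives $\|T_1b'\|_4^4\le e^{2\zeta}(1-\vartheta)$.

If $j=0$, then $b_0\ne0$, and so $\omega_1\ge t$. Convexity in $t$, (4.1) and (R1) give
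$$\|T_1b'\|_4^4\le\int(1+tp_1^2)^{-1}d\nu\le1-\vartheta t .$$

In both cases $\|T_1b'\|_4^4\le e^{-2\zeta}$. Applying (4.3) to $b''$, we get $\|T_1b\|_4\le e^{-\zeta/2}+|b''|$. Use this bound when $|b''|\le\frac12(1-e^{-\zeta/2})$, and (4.5) otherwise. This proves (4.4).

*Step 3: lowering the exponent.* The norm of $T_z:\ell^2\to L^4$ depends only on $\operatorname{Re}z$, also after restriction to $\{b_0=0\}$. For real $z$, its real and complex norms agree by Minkowski's inequality. Stein's interpolation theorem [24, §1.3] gives $\|T_s\|\le\|T_0\|^{1-s}\|T_1\|^s$ on either domain, and $\|T_0\|^4\le H$ by (R3). Since $s\ge\frac12$,
$$\|T_sb\|_4^4\le e^a(1-c(t)/2)|b|^4\qquad\text{if }b_0=0\text{ or }\omega_1\ge t .$$
Set $c_1=c(1)/4$ and $t_0=(c_1/10)^4$. Choose $a$ so small that
$$e^a(1-c(1)/2)\le1-c_1,\qquad e^a(1-c(t_0)/2)\le1 .$$
The second condition proves the lemma when $\omega_1\ge t_0$.

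*Step 4: small weights.* Suppose $\omega_1<t_0$. Write $T_sb=b_0\phi+\psi$, where
$$\phi=W^{-s/4}\le1,\qquad\psi=\phi q,\qquad q=\sum_{m\ge1}b_m\omega_m^{s/4}p_m .$$
Let $\beta^2=\sum_{m\ge1}b_m^2$ and $\varepsilon^2=c_1/10$. Then $\|\psi\|_2\le\|q\|_2\le\varepsilon\beta$, and $\|\psi\|_4^4\le(1-c_1)\beta^4$ by Step 3. In particular $\int|\psi|^3\le\varepsilon\beta^3$.

Put $D=\int(1-\phi^4)$. Since $\int q=0$, we have $|\int\phi^4q|\le\sqrt D\,\varepsilon\beta$. Expanding the fourth power,
$$\begin{aligned}\|T_sb\|_4^4&\le b_0^4(1-D)+4|b_0|^3\sqrt D\,\varepsilon\beta+6b_0^2\varepsilon^2\beta^2+4|b_0|\varepsilon\beta^3+(1-c_1)\beta^4\\&\le b_0^4+(1+10\varepsilon^2)b_0^2\beta^2+(1-c_1+4\varepsilon^2)\beta^4\le(b_0^2+\beta^2)^2 .\qquad\square\end{aligned}$$

### 4.3 Lower Sets

**Theorem 4.1** (Christoffel-Weighted Hypercontractivity). *Let $\rho$ be a product of $(n,\vartheta,H)$-regular measures, and let $s$ be as in Lemma 4.2. For every lower set $\Lambda$ of degree at most $n$ and every $g\in P_\Lambda$,*
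$$\int g^4\kappa_\Lambda^{-s}\,d\rho\le\|g\|_2^4,\qquad\int\kappa_\Lambda^{-1}\,d\rho\le N^{-\vartheta}.\tag{4.6}$$
*Consequently, $\tau(\Lambda)\le2N^{-\vartheta(1-s)/3}$.*

*Proof.* We prove (4.6) by induction on the number $d$ of variables, the case $d=0$ being trivial. Write $x=(x',x_d)$, and let $\Lambda_m=\{\boldsymbol\lambda':(\boldsymbol\lambda',m)\in\Lambda\}$, $0\le m\le r$, be the nonempty slices. They are lower sets and decrease with $m$. Thus
$$\kappa_\Lambda=\sum_m\omega_m(x')p_m(x_d)^2,\qquad g=\sum_mg_m(x')p_m(x_d),$$
where $\omega_m=\kappa_{\Lambda_m}\ge1$ decreases with $m$ and $g_m\in P_{\Lambda_m}$. Apply (4.2) for each $x'$, and then the triangle inequality in $L^2$ with respect to $x'$:
$$\Big(\int g^4\kappa_\Lambda^{-s}\Big)^{1/2}\le\sum_m\Big(\int g_m^4\kappa_{\Lambda_m}^{-s}\Big)^{1/2}\le\sum_m\|g_m\|_2^2=\|g\|_2^2 .$$

For the second inequality we use the harmonic mean $\operatorname{hm}(F)=(\int F^{-1})^{-1}$, which is superadditive by the reverse Minkowski inequality. Let $N_m=|\Lambda_m|$, $N_{r+1}=0$, and $\Delta_k=N_k^\vartheta-N_{k+1}^\vartheta\ge0$. The induction hypothesis gives
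$$\operatorname{hm}_{x'}(\kappa_\Lambda)\ge\sum_mN_m^\vartheta p_m(x_d)^2=\sum_k\Delta_k\kappa_k(x_d).$$
By (R2),
$$\operatorname{hm}(\kappa_\Lambda)\ge\sum_k\Delta_k(k+1)^\vartheta\ge N^\vartheta .$$
The last step is the triangle inequality in $\ell^{1/\vartheta}$ for the vector $(N_m^\vartheta)_m=\sum_k\Delta_k\mathbf 1_{\{0,\dots,k\}}$.

Finally, let $\|g\|_2=1$ and $A=N^{\vartheta/3}$. Where $\kappa_\Lambda\ge A$, we have $g^4/\kappa_\Lambda\le A^{s-1}g^4\kappa_\Lambda^{-s}$. Elsewhere, $g^4/\kappa_\Lambda\le A^2/\kappa_\Lambda$. Hence $\tau(\Lambda)\le A^{s-1}+A^2N^{-\vartheta}\le2A^{s-1}$. $\square$

*Proof of Theorems 3.1, 3.3 and 3.4(1).* Proposition 4.1 and Theorem 4.1 give $\tau(\Lambda)\le2N^{-c/h}$ with an absolute $c>0$. Therefore $\log(e/\tau)\gtrsim\log(eN)/h$, and Lemma 4.1(1) yields Theorem 3.1.

Lemma 4.1(2) yields the limits in Theorem 3.3. Adding samples can only increase $\sum_iv_iv_i^\top$. Applying Theorem 3.1 with $\delta=\frac12$ and $\epsilon=1/N$ to an enlarged sample shows that $\lambda_{\max}(G)\lesssim h$ with probability tending to one.

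The same argument applies to Gauss rules with $Q\ge n+2$. $\square$

## 5 Lower Bounds

Since $\operatorname{tr}G=N$, we always have $\lambda_{\min}(G)\le1$. It is therefore enough to make $\lambda_{\max}(G)$ large.

**Lemma 5.1.** *For $\beta\in(0,\frac12]$ there are $c,L_0>0$ with the following property. Let $E_1,\dots,E_L$ be disjoint sets, $L\ge L_0$, with $\mu(E_l)\ge\beta/N$. Suppose that for each $l$ some unit $g_l\in P_\Lambda$ satisfies $g_l^2\ge\beta\kappa_\Lambda$ on $E_l$. If $N\le M\le cN\log L$, then $\Pr\{\lambda_{\max}(G)\le3\}\le e^{-\sqrt L}$.*

*Proof.* Put $T=M/N$ and $k=\lceil4T/\beta\rceil$. Since $N\ge\beta L$, we have $k\le M$ for large $L$. If some $E_l$ contains $k$ samples, then $\lambda_{\max}(G)\ge k\beta/T\ge4$. For each $l$ this happens with probability at least
$$\binom Mk\Big(\frac\beta N\Big)^k\Big(1-\frac\beta N\Big)^M\ge e^{-C(\beta)T}.$$
Multinomial counts are negatively associated [25]. So the probability that it happens for no $l$ is at most $\exp(-Le^{-C(\beta)T})$. Take $c=1/(2C(\beta))$. $\square$

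By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with a random hyperplane through the origin; see [26]. The curve $x\mapsto\kappa_n(x)^{-1/2}(p_0(x),\dots,p_n(x))$ thus has length at most $\pi n$. Call an interval *short* if its image has length at most $\pi/4$. On a short interval, some unit polynomial $g$ of degree at most $n$ satisfies $g^2\ge\kappa_n/2$.

**Proposition 5.1** (One Dominant Variable). *Suppose that a lower set $\Lambda$ contains $ne_1$ and that $N\le A(n+1)$. Then Lemma 5.1 applies with $L=2(n+1)$ and $\beta=1/(16A)$.*

*Proof.* Consider the probability measure $d\mu_1=\kappa_n(x_1)\,d\rho/(n+1)$. Cut the $x_1$-axis into $8(n+1)$ intervals of equal $\mu_1$-mass. At least half of them are short. By Markov's inequality, the set $B=\{\kappa_\Lambda>8A\kappa_n(x_1)\}$ has $\mu_1(B)\le\frac18$. Hence $B$ takes more than half the mass of at most a quarter of the slabs over these intervals. Remove $B$ from each remaining short slab, and use $\mu\ge\frac{n+1}N\mu_1$. $\square$

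*Proof of Theorem 3.2.* The upper bounds are Theorem 3.1 with $\delta=\epsilon=\frac12$. Since $G$ is singular for $M<N$, we have $\mathcal C_\rho(n)\ge1$, and may assume that $n$ is large. Proposition 5.1 with $\Lambda=\{me_1:m\le n\}$ proves the lower bound in part 1.

For part 2, first let all marginals be Gaussian. Take
$$d=\lfloor e^{n/4}/32\rfloor,\qquad\Lambda=\{me_j:0\le m\le n,\ 1\le j\le d\}.$$
With $\tilde\kappa=\kappa_n-1$ we have $\kappa_\Lambda=1+\sum_j\tilde\kappa(x_j)$. The probability measure $d\tilde\mu=n^{-1}\tilde\kappa\,d\rho_1$ has second moment $n+2$ and fourth moment $2n^2+6n+7$, by the Hermite recurrence. The Paley–Zygmund inequality gives $\tilde\mu\{x^2\ge n/2\}\ge\frac18$, whereas $\rho_1\{x^2\ge n/2\}\le e^{-n/4}$. So $B=\{\tilde\kappa\ge2nd\}$ satisfies
$$\tilde\mu(B)\ge\tfrac18-2de^{-n/4}\ge\tfrac1{16}.$$
The line is a union of $4n$ short intervals, and one of them, $J$, has $\tilde\mu(B\cap J)\ge1/(64n)$. The sets
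$$E_j=\Big\{x_j\in B\cap J,\ \sum_{i\le d,\ i\ne j}\tilde\kappa(x_i)<2nd\Big\},\qquad j\le d,$$
are disjoint. By independence and Markov's inequality,
$$N\mu(E_j)\ge\int_{E_j}\tilde\kappa(x_j)\,d\rho\ge\tfrac1{128}.$$
On $E_j$ we have $\kappa_\Lambda\le2\kappa_n(x_j)\le4g(x_j)^2$, where $g$ is the polynomial attached to $J$. Lemma 5.1 with $L=d$ now gives $\Pr\{\lambda_{\max}(G)>3\}>\frac12$ for some $M\asymp nN$.

In general, place the same index set on $d$ variables with large $\alpha_j$. For fixed $n$, $d$ and $M$, the matrix $G$ converges in law to its Gaussian counterpart as these parameters tend to infinity. The event $\{\lambda_{\max}(G)>3\}$ is open, so the conclusion persists. $\square$

*Proof of Theorem 3.4(2).* Here $P_\Lambda$ consists of all functions on a grid of $N$ points. Hence $\kappa_\Lambda(x)=1/\rho(\{x\})$, and $\mu$ is uniform on the grid. The matrix $G$ is singular unless every grid point is drawn, so the claim is the coupon collector theorem. $\square$

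**Remark 5.1** (The cap is needed). Take the hyperbolic cross $\{\prod_{j\le d}(1+\lambda_j)^{\gamma_j}\le k+1\}$ of [1], with fixed weights and $\gamma_1<\gamma_j$ for $j>1$. If $n$ is its degree in $x_1$, then $N\le(n+2)\prod_{j>1}\sum_{m\ge1}m^{-\gamma_j/\gamma_1}$. By Proposition 5.1, this family needs order $N\log N$ samples as $k\to\infty$.

**Remark 5.2** (The set must be lower). Take Gaussian variables and the $N$ products $\prod_{j\in B_i}x_j$ over disjoint blocks of size $b$. Under the $i$th component of the mixture $\mu$, the square of the $i$th product tends to infinity in probability as $b\to\infty$, because $\mathbb E[x^2\log x^2]>0$. The other squares have mean one. So $G$ converges in law to the diagonal matrix of the coupon collector problem, although the degree is one.

## 6 Conclusion

On lower sets, the oversampling needed by independent Christoffel sampling is controlled by the univariate degree and the prior, uniformly in the dimension of the space. The sampling measure, the weights and the estimator of [1] need no change.

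Our constants are large, so the theorems do not predict the condition numbers reported in [1] at moderate $N$. They also assume a product measure, which excludes the empirical measure of the Navier–Stokes experiment there. We have not found the limit of $\lambda_{\max}(G)$ in Theorem 3.3, nor the exact oversampling for each individual lower set.

## A Appendices

### A.1 Proof of Proposition 4.1

Standard facts on orthogonal polynomials are taken from [27].

**Bounded degree.** Scale all measures to unit variance. The $2k$th moment of the Jacobi law is then
$$(2k-1)!!\prod_{i=1}^k\frac{2\alpha+3}{2\alpha+2i+1}\le(2k-1)!!\,,$$
which is continuous in $\alpha\in[-\frac12,\infty]$. A Gauss rule does not increase even moments, and for $Q\ge n+2$ it preserves the moments up to order $2n+2$.

Let $\mathcal M_n$ be the weak closure of all these laws and rules. It is compact, and all moments are continuous on it. The Hankel matrices of size $n+2$ are uniformly positive definite, so every member has at least $n+2$ support points.

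For $\nu\in\mathcal M_n$, $1\le r\le n$, and a unit polynomial $g$ of degree at most $r$,
$$1-\int\frac{g^4}{\kappa_r}\,d\nu=\int g^2\Big(1-\frac{g^2}{\kappa_r}\Big)d\nu.\tag{A.1}$$
The integrand vanishes only at the zeros of $g$ and where $(p_m(x))_{m\le r}$ is parallel to the coefficient vector of $g$. The latter happens at one point at most, since $p_1/p_0$ is injective. So (A.1) is positive. Compactness gives (R1) and (R3) with constants depending only on $n$. Then (R2) follows from (4.1) after decreasing $\vartheta$.

This proves the assertion on Gauss rules. By continuity, it remains to prove uniform bounds for finite $\alpha$.

**Proof of (R1).** By the preceding argument we may assume that $r$ exceeds a large absolute constant.

*Step 1: reduction to real zeros.* Let $g$ attain $\tau_r$. Then $g(x_0)^2\ge\tau_r\kappa_r(x_0)$ for some $x_0$. So $g$ is, up to sign, within $\sqrt{2(1-\tau_r)}$ of the unit polynomial
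$$k=\kappa_r(x_0)^{-1/2}\sum_{m\le r}p_m(x_0)p_m .$$
The norm $\|\kappa_r^{-1/4}\cdot\|_4$ is dominated by the $L^2$ norm on polynomials of degree at most $r$. Hence
$$\tau_r^{1/4}\le\|\kappa_r^{-1/4}k\|_4+\sqrt{2(1-\tau_r)} .$$
By the Christoffel–Darboux formula and interlacing, $k$ has only real zeros. It therefore suffices to bound (A.1) below by an absolute constant when $g$ has only real zeros.

*Step 2: the shape of $\kappa_r$.* We return to $[-1,1]$, with $d\nu=c_\alpha(1-x^2)^\alpha dx$, and set $F_r=c_\alpha(1-x^2)^{\alpha+1}\kappa_r$. The recurrence is $xp_m=a_{m+1}p_{m+1}+a_mp_{m-1}$, with $a_m^2\asymp m/(m+\alpha+1)$. The identity $\kappa_r=a_{r+1}(p_{r+1}'p_r-p_r'p_{r+1})$ and the Jacobi differential equation give
$$F_r'=-(2r+2\alpha+2)\,a_{r+1}p_rp_{r+1}\,c_\alpha(1-x^2)^\alpha .$$
Combining the cases $r$ and $r-1$ with the recurrence, we obtain
$$\frac{F_r(x)}{2r+2\alpha+2}+\frac{F_{r-1}(x)}{2r+2\alpha}=\int_{|x|}^1y\,p_r(y)^2\,d\nu(y).$$
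Since $0\le F_{r-1}\le F_r$, the function $F=F_r$ is comparable to $r+\alpha+1$ times the right-hand side.

Let $b^2=r/(r+\alpha+1)$. The recurrence gives $\int y^2p_r^2\,d\nu\asymp b^2$ and $\int y^4p_r^2\,d\nu\lesssim b^4$. By Cauchy–Schwarz and Paley–Zygmund, there are absolute constants $c_1\in(0,1)$ and $C_1$ such that
$$F\asymp r/b\ \text{ on }[-c_1b,c_1b],\qquad F(y)\le C_1F(x)\ \text{ if }|x|\le\max(|y|,c_1b).\tag{A.2}$$

*Step 3: the shape of $g$ between two zeros.* Put $f=c_\alpha(1-x^2)^{\alpha+1}g^2\le F$ and $d\lambda=dx/(1-x^2)$, so that $\int f\,d\lambda=1$. Let $J$ be a component of $\{f>0\}$. We show that
$$\int_{J\cap\{f\le F/2\}}f\,d\lambda\gtrsim\int_Jf\,d\lambda.\tag{A.3}$$
Summing over $J$ then bounds (A.1) below.

On $J$, the function $\phi=-2\log f$ equals $-\sum_kd_k\log|x-x_k|$ plus a constant. Here the $x_k$ are $\pm1$ and the zeros of $g$, and every $d_k\ge1$. Such a function is self-concordant in the sense of [28]. Explicitly, $\sigma=(\phi'')^{-1/2}$ satisfies
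$$\sigma(x)\le\min_k|x-x_k|,\qquad|\sigma'|\le1,\qquad\sigma\le(4\alpha+4)^{-1/2}\le b .$$
Let $m$ minimize $\phi$ on $J$, and use the coordinate $t=\int_m^x dy/\sigma(y)$, which maps $J$ onto $\mathbb R$. Both $\log\sigma$ and $\log(1-x^2)$ are $1$-Lipschitz in $t$, and $d\lambda\le dt$. The derivative $z=d\phi/dt$ satisfies $dz/dt=1+\sigma'z$ and $z(0)=0$. It follows that
$$|t|-1\le\phi-\phi(m)\le e^{|t|}.\tag{A.4}$$
Thus $f$, $\sigma$ and $1-x^2$ are comparable to their values at $m$ on every fixed bounded range of $t$.

Let $\varrho=\sigma(m)/(1-m^2)$. At $t=\pm2$ we have $|x-m|\le7\sigma(m)$. So (A.4) and convexity give $\phi-\phi(m)\ge|x-m|/(7\sigma(m))-1$ on $J$. Where $|x-m|\le(1-|m|)/2$, we have $1-x^2\ge(1-m^2)/4$, and we integrate in $x$. Elsewhere $\phi-\phi(m)\ge\max\{|t|,1/(28\varrho)\}-1$, and we integrate in $t$. Together these give
$$\int_Jf\,d\lambda\lesssim\varrho f(m).\tag{A.5}$$

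*Step 4: proof of (A.3).* By symmetry assume $m\ge0$. Fix an absolute $D\ge1$ with $e^{(1-D)/2}\le1/(2C_1)$, and let $J'=\{-D-1\le t\le-D\}$.

If $J'\subset[-c_1b,m]$, then (A.4) and (A.2) give $f\le F(m)/(2C_1)\le F/2$ on $J'$. Also $\int_{J'}f\,d\lambda\asymp\varrho f(m)$.

Otherwise, $J''=[-c_1b,0]$ lies in the range $-D-1\le t\le0$. Then
$$1\ge\int_{J''}f\,d\lambda\asymp\frac{bf(m)}{1-m^2}\ge\varrho f(m).$$
In particular $f\lesssim1/b$ on $J''$. By (A.2), $f\le F/2$ there once $r$ is large.

In both cases (A.5) yields (A.3).

**Proof of (R2).** Scale again to unit variance. Then $\nu(J)\lesssim|J|^{1/2}$ for every interval $J$. Fix $|x_0|\le\sqrt r$ and put $t=\sqrt r/14$. Let $g$ be the Taylor polynomial of degree $r$ at $x_0$ of
$$S(x)=\frac{\sin t(x-x_0)}{t(x-x_0)} .$$
We have $|g-S|\le|t(x-x_0)|^{r+1}/(r+1)!$, so the moment bound above gives $\|g-S\|_2\le2^{-r}$. The interval bound gives $\|S\|_2^2\lesssim t^{-1/2}$. Since $g(x_0)=1$,
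$$\kappa_r(x_0)^{-1}\le\|g\|_2^2\lesssim r^{-1/4}.$$
The set $\{|x|>\sqrt r\}$ has mass at most $1/r$, and so $\int\kappa_r^{-1}d\nu\lesssim r^{-1/4}$. Together with (4.1) and (R1), this proves (R2) for a smaller absolute $\vartheta$.

**Proof of (R3).** On $[-1,1]$, with $A=2\alpha+2\ge1$,
$$\kappa_n\le\kappa_n(1)=\binom{n+A}n+\binom{n+A-1}{n-1}\le2(n+1)^A .$$
This gives (R3) with $H=2(n+1)^A$. For $\alpha\ge0$ the measure is log-concave. For such measures, $\|g\|_4\le C^n\|g\|_2$ holds for all polynomials of degree at most $n$, with an absolute $C$ [29]. The better of the available bounds has $\log H\lesssim h$. $\square$

### A.2 Proof of Lemma 4.1(1)

In this section and the next, one-step expectations are conditional on the past, and $\mathbb E_u$ averages over an independent copy $u$ of $v$. Set
$$\epsilon'=\frac\epsilon6,\quad q=4\log\frac N{\epsilon'},\quad\ell=\log\frac e\tau,\quad p=\frac{4q}\ell,\quad\zeta=\Big(\frac{20pN}M\Big)^{1/2},\quad m=\frac\zeta{20p}.$$
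Then $q>7$, $4\le p\le4q$, and $\zeta\le\delta/3$.

Fix a sign $\varsigma$ and let $R_0=mI$. Given $R=R_t$ and $v=v_{t+1}$, define
$$P=vv^\top\mathbf 1\{v^\top Rv\le1/(8p)\},\qquad R_{t+1}^{-1}=R^{-1}+\varsigma(P-\mathbb EP)+\frac\zeta NI .$$
Freeze the process as soon as one of the bounds
$$\operatorname{tr}R_t^p\le Nm^p/\epsilon',\qquad\Psi_t:=\mathbb E_u(u^\top R_tu)^q\le m^q/\epsilon'$$
fails. Before that time, $\|R\|\le me^{\ell/16}\le2mN$, and
$$\mathbb E[(v^\top Rv)vv^\top]\preceq\big(2m/N+(2m)^{1-q}\Psi_t\big)I\preceq(3m/N)I .$$
Put $X=R^{1/2}PR^{1/2}$ and $Y=\varsigma(X-\mathbb EX)+\zeta R/N$. Then
$$\|Y\|\le\frac1{4p},\qquad\mathbb EY=\frac\zeta NR,\qquad\mathbb EY^2\preceq\frac{5m}NR,$$
and $R_{t+1}=R^{1/2}(I+Y)^{-1}R^{1/2}\succ0$. We show that both potentials are supermartingales.

The Araki–Lieb–Thirring inequality [30] states that $\operatorname{tr}(R^{1/2}BR^{1/2})^p\le\operatorname{tr}R^pB^p$ for $R,B\succeq0$ and $p\ge1$. Also $(1+x)^{-p}\le1-px+3p^2x^2$ for $|x|\le1/(4p)$. Hence
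$$\mathbb E\operatorname{tr}R_{t+1}^p\le\operatorname{tr}R^p-\frac pN(\zeta-15pm)\operatorname{tr}R^{p+1}\le\operatorname{tr}R^p .$$

Next fix $u$, and let $z=R^{1/2}u/|R^{1/2}u|$ and $r=z^\top Rz\le me^{\ell/16}$. Then $u^\top R_{t+1}u\le(1+\xi)u^\top Ru$, where $\xi=-z^\top Yz+2|Yz|^2$. We have
$$|\xi|\le\frac1{2p},\qquad\mathbb E\xi\le-\frac{10pmr}N,\qquad|\xi|\le2\Big(z^\top Xz+\frac{2r}N\Big).$$
The last bound holds because $X$, $\mathbb EX$ and $R/N$ are positive semidefinite with norm at most $1/(8p)$, and $\mathbb EX\preceq R/N$. Since $\mathbb E(z^\top Xz)^2\le\tau r^2/N$ and $\tau\ge1/N$, it gives $\mathbb E\xi^2\le36\tau r^2/N$. Therefore
$$\mathbb Ee^{q\xi}\le1+q\,\mathbb E\xi+\tfrac12q^2e^{\ell/8}\,\mathbb E\xi^2\le1-\frac{qpmr}N\Big(10-\tfrac92\,\ell\,e^{1-13\ell/16}\Big)\le1 .$$
Averaging over $u$ gives $\mathbb E\Psi_{t+1}\le\Psi_t$. By Markov's inequality, the process freezes with probability at most $2\epsilon'$.

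Before freezing, each sample is truncated with probability at most
$$\beta:=(8pm)^q/\epsilon'\le9\zeta^2e^{-2q}/\epsilon' .$$
Thus $N\beta\le\zeta$ and $M\beta\le720qe^{-7q/4}\le\epsilon'$. Moreover $\|\mathbb EP-I/N\|\le\beta$. With probability at least $1-3\epsilon'$ there is no freezing and no truncation, and then
$$0\prec\frac NMR_M^{-1}\preceq\varsigma(G-I)+\Big(\frac N{Mm}+2\zeta\Big)I=\varsigma(G-I)+3\zeta I .$$
Taking both signs completes the proof. $\square$

### A.3 Proof of Lemma 4.1(2)

Let $T=1/y$ and $S=\sum_iv_iv_i^\top$. The function
$$\psi(m)=\frac T{1+m}-\frac1m$$
increases on $(0,m_*]$, where $m_*=1/(\sqrt T-1)$, and $\psi(m_*)=(\sqrt T-1)^2$. Fix $0<m\le m_*$ and $\bar m>m$, and put $\theta=1/(1+\bar m)$. Then $T\theta^2m^2<1$. We first show that, with probability tending to one, some $R\succ0$ satisfies
$$\operatorname{tr}R\le N\bar m,\qquad S\succeq R^{-1}+\big(T\theta-1/m-o(1)\big)I.\tag{A.6}$$

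**A matrix martingale.** Let $R_0=mI$. Given $R=R_t$ and $v=v_{t+1}$, define
$$\hat R=R+\theta R^2/N,\qquad R_{t+1}=\hat R-\theta Rvv^\top R .$$
We also use the linear map $\mathcal B(A)=N\,\mathbb E_u[(u^\top Au)uu^\top]$. It preserves the semidefinite order and fixes $I$. By Cauchy–Schwarz, $\|\mathcal B(zz^\top)\|\le\tau|z|^2$.

Choose $\zeta>0$ with $T\theta^2(m^2+\zeta)<1$, and set
$$L=\tau^{-1/10}\le N^{1/10},\quad q=\log^2N,\quad\beta=(m/\bar m)^{q/2},\quad B(x)=\big((m^2+\zeta)^{-1}-\theta^2x\big)^{-1}.$$
Note that $\beta$ decays faster than every power of $N$. Freeze the process at the first $t$ at which one of the following fails:

1. $\Psi_t:=\mathbb E_u(u^\top R_tu)_+^q\le\beta\bar m^q$;
2. $v_t^\top R_{t-1}v_t\le\bar m$ (for $t\ge1$);
3. $\|R_t\|\le L$;
4. $b_t:=\|\mathcal B(R_t^2)\|\le B(T)+1$.

While condition 2 holds, $R_t\succeq(1-\theta\bar m)R_{t-1}\succ0$. We show that each condition fails with probability $o(1)$.

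*Conditions 1 and 2.* For fixed $u$, write $u^\top R_{t+1}u=(1+\xi)u^\top Ru$. Then $\mathbb E\xi=0$, $\xi\le L/N$, and $\mathbb E\xi^2\le\tau L^2/N$. For large $N$ we have $q\xi\le1$, so
$$\mathbb E(1+\xi)_+^q\le\mathbb Ee^{q\xi}\le1+q^2\tau L^2/N .$$
Hence $\mathbb E\Psi_M\le2m^q$, and condition 1 fails with probability at most $2\beta$. While it holds, condition 2 fails with probability at most $\beta$ per step.

*Condition 3.* Fix an even $p$ with $L^p\ge N^2$ for large $N$, and expand $\operatorname{tr}R_{t+1}^p$. By convexity of $x^p$, the terms with at most one rank-one factor have mean
$$\operatorname{tr}\big(\hat R^p-p\hat R^{p-1}(\hat R-R)\big)\le\operatorname{tr}R^p .$$
A term with $k\ge2$ such factors has absolute value at most $2\prod_{i=1}^kv^\top R^{e_i}v$, where $e_i\ge2$ and $\sum_ie_i=p+k$. The sequence $j\mapsto v^\top R^jv$ is log-convex, so this is at most
$$2(v^\top Rv)^{k-2}(v^\top R^2v)(v^\top R^pv).$$
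Furthermore,
$$\mathbb E(v^\top R^2v)(v^\top R^pv)=N^{-1}\operatorname{tr}\big(\mathcal B(R^2)R^p\big)\le b_tN^{-1}\operatorname{tr}R^p .$$
Separating the event $\{v^\top Rv>\bar m\}$, we find
$$\mathbb E\operatorname{tr}R_{t+1}^p\le(1+C/N)\operatorname{tr}R^p+C\beta L^{2p},$$
with $C$ independent of $N$. So $\mathbb E\operatorname{tr}R_M^p=O(N)$, and condition 3 fails with probability $O(1/N)$.

*Condition 4.* Direct expansion gives
$$\mathbb ER_{t+1}^2\preceq R^2+\frac{\theta^2}NR\,\mathcal B(R^2)R\preceq\Big(1+\frac{\theta^2b_t}N\Big)R^2 .$$
The drift of $\mathcal B(R_t^2)$ is therefore at most $\theta^2b_t^2I/N$.

By polarization, $R_{t+1}^2-\hat R^2$ is a signed sum of three matrices $\omega Fvv^\top F$. In each, $0\le\omega\le1$, and $F$ is symmetric, determined by the past, and of norm at most $3L^2$. The matrix $W=\mathcal B(\omega Fvv^\top F)$ satisfies
$$0\preceq W\preceq9\tau L^4I,\qquad\mathbb EW\preceq9L^4I/N,\qquad\mathbb EW^2\preceq81\tau L^8I/N .$$

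The matrix Freedman inequality [31] concerns a symmetric $N\times N$ martingale started at zero, with increments of norm at most $A$ and predictable quadratic variation of norm at most $\Sigma$. It bounds the probability that the norm ever reaches $x$ by $2N\exp(-x^2/(2\Sigma+2Ax/3))$. Here $A$ and $\Sigma$ are $O(\tau^{1/5})$. So with probability tending to one,
$$b_t\le m^2+\zeta+\frac{\theta^2}N\sum_{i<t}b_i^2$$
up to and including the freezing time. Since $B$ is increasing and $B'=\theta^2B^2$, induction gives $b_t\le B(t/N)\le B(T)+1$.

**Proof of (A.6).** Suppose that the process never freezes. By the Sherman–Morrison formula and condition 2,
$$R_{t+1}^{-1}\preceq\hat R^{-1}+\tilde v\tilde v^\top\preceq R^{-1}-\frac\theta N\Big(1-\frac LN\Big)I+\tilde v\tilde v^\top,\qquad\tilde v=(I+\theta R/N)^{-1}v .$$
Since $|\tilde v-v|\le L/N$, the matrices with columns $\tilde v_t$ and $v_t$ differ in norm by at most $L\sqrt M/N=o(1)$. Part 1, applied to an enlarged sample, gives $\|S\|=O(1)$ with probability tending to one. Thus $\sum_t\tilde v_t\tilde v_t^\top\preceq S+o(1)I$. Summing over $t$ and using $N^{-1}\operatorname{tr}R_M\le\Psi_M^{1/q}\le\bar m$ proves (A.6).

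**The limits.** Taking $m=m_*$ and $\bar m\downarrow m$ in (A.6) gives $\lambda_{\min}(S)\ge(\sqrt T-1)^2-o(1)$ in probability.

Fix $z<0$. Let $m(z)\in(0,m_*)$ solve $\psi(m)=z$, and let $s_N=N^{-1}\operatorname{tr}(S-z)^{-1}$. Choose $m$ slightly above $m(z)$ and $\bar m$ close to $m$. Then (A.6) gives $S-z\succeq R^{-1}$, and hence $s_N\le m(z)+o(1)$ in probability.

For the reverse bound, put $x=v_M^\top(S-v_Mv_M^\top-z)^{-1}v_M$. Interlacing gives $\mathbb Ex=\mathbb Es_N+O(1/N)$. By the Sherman–Morrison formula and Jensen's inequality,
$$1+z\,\mathbb Es_N=\frac MN\,\mathbb E\frac x{1+x}\le\frac MN\,\frac{\mathbb Ex}{1+\mathbb Ex}.$$
Every limit point $s_\infty$ of $\mathbb Es_N$ is therefore positive and satisfies $\psi(s_\infty)\ge z$, so that $s_\infty\ge m(z)$. Since $0\le s_N\le1/|z|$, it follows that $s_N\to m(z)$ in probability.

The function $m(z)$ is the Stieltjes transform of the Marchenko–Pastur law with support $[(\sqrt T-1)^2,(\sqrt T+1)^2]$. So the spectral distribution of $S$ converges to this law, which also forces $\lambda_{\min}(S)\le(\sqrt T-1)^2+o(1)$ in probability. Multiplying by $N/M$ gives both assertions for $G$. $\square$
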